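# Ramsey-Type Privacy Amplification and the Limits of Padding and Sampling for Itemsets

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a padding-and-sampling frequency oracle, a user samples one element of her set and perturbs it. Wang, Li and Jha showed that, under pure local differential privacy (LDP), the sampling amplifies the privacy of randomized response but not that of local hashing. We show that this changes when the sampled element is an itemset, and we determine how much can be gained. Suppose each transaction is padded to exactly $\ell$ out of $d\ge2\ell$ items, and each user reports, in a single round, on one uniformly sampled itemset of fixed size $j$. For every $\epsilon>0$, we find the minimax squared error of such $\epsilon$-LDP oracles up to factors depending only on $j$. At constant $\epsilon$ with $n$ users, it is $\min\{d^j,\ \ell^{j+1}\ln(ed/\ell),\ \ell^{2j}\}/n$, capped at 1. The middle term is new, and is attained by hashing with Ramsey-type colorings. We also settle the $(\epsilon,\delta)$ case for $\epsilon\le1$ and $\delta\le\epsilon^4/2$. The lower bounds come from a new inequality for multilinear forms, which also closes a gap left by Kang, Patel and Regts in hypergraph discrepancy.**

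## I. Introduction

Local differential privacy lets an aggregator learn population statistics without seeing anyone's raw data. When the data are sets, a common tool is *padding and sampling* [1], [2]: a user pads her set to a fixed size, samples one element, and reports it through a frequency oracle.

Wang, Li and Jha [1] asked whether the sampling step itself provides privacy. They found that it does for Generalized Randomized Response (GRR), but not for Optimized Local Hashing (OLH). Their oracle Adap picks the better of the two. Their itemset miner SVSM then applies Adap to the candidate itemsets contained in a transaction, treating these as unrelated items.

The negative result for OLH is a pigeonhole argument. Over a large domain, every hash function sends some $\ell$ items to one value, and a user who holds those items gains nothing from sampling.

For itemsets, this argument fails. The pairs contained in a transaction form a *clique*, and a hash function on pairs is an edge coloring. The pigeonhole principle is thus replaced by Ramsey's theorem, and colorings with no monochromatic $\ell$-clique exist on exponentially many items [4]. We use such colorings to amplify privacy. We then prove that no perturbation of the sampled itemset does better, whatever estimator is used.

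Table I shows the outcome. With $d=\ell^2$ items and itemsets of size $j\ge2$, Adap can be improved by a factor of order $\ell^{j-1}/\ln\ell$, and no more.

| Sampled object | Adap [1] | Best sampling oracle |
|---|---|---|
| item | $\min\{d,\ \ell^2\}$ | $\min\{d,\ \ell^2\}$ |
| pair | $\min\{d^2,\ \ell^4\}$ | $\min\{d^2,\ \ell^3L,\ \ell^4\}$ |
| triple | $\min\{d^3,\ \ell^6\}$ | $\min\{d^3,\ \ell^4L,\ \ell^6\}$ |

*TABLE I. Order of $n$ times the squared error, for $\epsilon=1$ and large $n$. Here $L=\ln(ed/\ell)$.*

Our results concern one-round oracles that sample first and treat every $j$-itemset as a candidate. Mechanisms that process the whole transaction can be more accurate (Section VII). We do not optimize constants, running time or communication.

The contributions of this paper are:

- We construct a hashing oracle whose pure privacy is amplified by sampling an itemset (Theorem 2).
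- For fixed $j$ and every $\epsilon$, we prove that the best of this oracle, GRR and OLH is optimal among sampling oracles, up to constants (Theorem 1). We prove the analogous result under $(\epsilon,\delta)$-LDP for $\epsilon\le1$ and $\delta\le\epsilon^4/2$ (Theorem 5).
- We prove a structure theorem for multilinear forms that are bounded on sparse vectors (Theorem 3). It determines, up to constants, the least possible discrepancy of a $j$-uniform hypergraph over vertex sets of bounded size (Theorem 4).

**Roadmap.** Section II collects background, and Section III states the problem and the main result. Section IV gives the new oracle. Section V proves the structure theorem, and Section VI derives the lower bounds. Related work and conclusions follow in Sections VII and VIII. The appendix treats $(\epsilon,\delta)$-LDP.

## II. Background

Throughout, $j\ge1$ is fixed. The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $j$. We write $\operatorname{avg}$ for a uniform average, and $\|Z\|_q=(\mathrm E|Z|^q)^{1/q}$ for a random variable $Z$.

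### A. Local Differential Privacy

**Definition 1** (LDP)**.** *An algorithm $\Psi$ is $(\epsilon,\delta)$-LDP if $\Pr[\Psi(v)\in E]\le e^\epsilon\Pr[\Psi(v')\in E]+\delta$ for all inputs $v,v'$ and all events $E$. When $\delta=0$, it is $\epsilon$-LDP.*

We put $\eta=e^\epsilon-1$.

### B. Probabilistic Tools

*1) Chernoff bounds:* Let $Y$ be binomial with mean $\mu$. Then $\Pr[|Y-\mu|>\tau\mu]\le2e^{-\tau^2\mu/3}$ for $0<\tau\le1$, and $\Pr[Y\ge R\mu]\le(e/R)^{R\mu}$ for $R\ge1$.

*2) Hoffmann-Jørgensen's inequality [8, Prop. 6.7]:* Let $Y$ be a finite sum of independent symmetric vectors in a seminormed space, each of norm at most $a$. Then $\Pr[\|Y\|>2u+a]\le4\Pr[\|Y\|>u]^2$.

*3) The two-point method [9, Ch. 2]:* Suppose two hypotheses give observation laws with KL divergence at most $1/2$, and a parameter differs between them by $\Delta$. Then every estimator has mean squared error at least $\Delta^2/8$ under one of them. Also, $\mathrm{KL}\le\chi^2$.

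## III. Sampling Oracles for Itemsets

### A. Problem Definition

There are $d$ items, including the dummy items used for padding. A transaction $v$ is a set of exactly $\ell$ items, where $j\le\ell\le d/2$. An *itemset* is a set of $j$ items. Let

$$N=\binom dj,\qquad m=\binom\ell j,\qquad L=\ln\frac{ed}\ell .$$

The transactions of $n$ users are drawn independently from an unknown distribution $\pi$. The frequency of an itemset $x$ is $f_x=\Pr_\pi[x\subseteq v]$.

**Definition 2** (Sampling Oracle)**.** *Each user samples one of the $m$ itemsets $x\subseteq v$ uniformly, and sends a report drawn from a distribution $Q_x$. The channel $Q$ is arbitrary. It may depend on the user and on public randomness, which counts as part of the report, but not on other users' reports. The aggregator computes estimates $\hat f_x$ from the reports in any way.*

Privacy is required only of the map from $v$ to the report, so $Q$ need not be private by itself. The *error* of an oracle is $\sup_\pi\max_x\mathrm E(\hat f_x-f_x)^2$. Let $\mathrm{Err}(\epsilon,\delta)$ be its infimum over $(\epsilon,\delta)$-LDP sampling oracles.

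### B. The Existing Oracles

*1) GRR:* The report $y$ is the sampled itemset with probability $\beta=m\eta/(m\eta+N)$, and is a uniform itemset otherwise. Every output has probability $1/(m\eta+N)$ or $e^\epsilon/(m\eta+N)$, so this is $\epsilon$-LDP. The statistic $\frac m\beta\big(1[y=x]-\frac{1-\beta}N\big)$ is unbiased for $f_x$, with variance at most

$$e^\epsilon(m\eta+N)/\eta^2\ \le\ m+2Ne^\epsilon/\eta^2. \tag{1}$$

*2) Local hashing:* The user draws a uniformly random function $H$ from itemsets to $[g]$, where $g\ge2$, and sends $(H,y)$. Here $y$ is the hash of the sampled itemset with probability $\beta$, and is uniform in $[g]$ otherwise. The statistic

$$\phi_x=\frac m\beta\cdot\frac{g\cdot1[H(x)=y]-1}{g-1}$$

is unbiased for $f_x$. Since $\Pr[H(x)=y]\le1/g+\beta/m$,

$$\mathrm E\phi_x^2\le\frac{3m^2}{\beta^2g}+\frac m\beta. \tag{2}$$

OLH [3] takes $g=\lceil e^\epsilon+1\rceil$ and $\beta=\eta/(\eta+g)$. It is $\epsilon$-LDP, and (2) becomes $O(m+m^2e^\epsilon/\eta^2)$.

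### C. The Optimal Error

**Theorem 1** (Optimal Error under $\epsilon$-LDP)**.** *For all $j\le\ell\le d/2$, $\epsilon>0$ and $n\ge1$, we have $\mathrm{Err}(\epsilon,0)\asymp\min\{1,V/n\}$, where*

$$V=m+\frac{e^\epsilon}{(e^\epsilon-1)^2}\cdot\min\Big\{N,\ \ m^2,\ \ \frac{m\,\ell L}{1+\epsilon}\Big\}.$$

GRR and OLH attain the first two entries of the minimum, and the zero estimate has error at most 1. Section IV attains the third entry. Section VI proves the lower bound.

## IV. Privacy Amplification of Local Hashing

Let $n_{v,y}$ be the number of itemsets $x\subseteq v$ with $H(x)=y$, and put $U_{v,y}=g\,n_{v,y}/m-1$. Then

$$\Pr[y\mid H,v]=(1+\beta U_{v,y})/g. \tag{3}$$

Privacy thus depends on how evenly $H$ splits each transaction. For random $H$, the count $n_{v,y}$ is binomial with mean $m/g$.

**Lemma 1** (Parameters)**.** *Let $1\le A\le m(1+\epsilon)/30$. There are $2\le g\le2m$, $\beta\in(0,1]$ and $w>0$ such that, for all $v$ and $y$,*

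$$\Pr_H\big[1+\beta U_{v,y}\notin[w,e^\epsilon w]\big]\le2e^{-A},$$

*and the right side of (2) is $O\big(m+\frac{mA}{1+\epsilon}\cdot\frac{e^\epsilon}{\eta^2}\big)$.*

*Proof.* First let $\epsilon\le4$, so that $A\le m/6$. Put $\epsilon_1=\min\{\epsilon,1\}$ and

$$g=\max\Big\{2,\Big\lfloor\frac{\epsilon_1^2m}{27A}\Big\rfloor\Big\},\qquad\tau=\sqrt{\frac{3gA}m}\le1,\qquad\beta=\min\Big\{1,\frac{\epsilon_1}{3\tau}\Big\}.$$

By the first Chernoff bound, $|\beta U_{v,y}|\le\epsilon_1/3$ except with probability $2e^{-A}$. So $w=1-\epsilon_1/3$ works. Since $g\le m$ and $\beta^2g\ge\epsilon_1^2m/(54A)$, the bound (2) is $O(mA/\epsilon_1^2)$.

Now let $\epsilon>4$. Put $\beta=w=1/2$ and $g=\min\{2m,\lfloor m\eta\epsilon/(2A)\rfloor\}\ge2$. The interval is missed only if $n_{v,y}>m\eta/g$. This has probability at most $(e/\eta)^{m\eta/g}\le(e^{-\epsilon/2})^{2A/\epsilon}=e^{-A}$. The bound (2) is $O(m+mA/(\epsilon\eta))$. □

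Call $H$ *balanced* if $1+\beta U_{v,y}\in[w,e^\epsilon w]$ for all $v$ and $y$. In **Balanced Local Hashing**, a user who draws an unbalanced $H$ sends $\perp$, for which we set $\phi=0$. Otherwise she reports as before.

**Theorem 2** (Balanced Local Hashing)**.** *There is an $\epsilon$-LDP sampling oracle with unbiased estimates and error*

$$O\Big(\frac1n\Big(m+\frac{m\,\ell L}{1+\epsilon}\cdot\frac{e^\epsilon}{\eta^2}\Big)\Big).$$

*The constant is absolute.*

*Proof.* Let $A=\ln\big(8mN\binom d\ell\big)$. Since $m\le N\le\binom d\ell\le e^{\ell L}$, we have $A=O(\ell L)$. If $A>m(1+\epsilon)/30$, then OLH meets the bound. Otherwise use Balanced Local Hashing with the parameters of Lemma 1. It is $\epsilon$-LDP by (3), because $H$ is drawn independently of $v$.

It remains to remove the bias caused by discarding hash functions. By a union bound, $H$ is unbalanced with probability at most $1/(2N)$. We have $\mathrm E\phi=Rf$, where

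$$R_{x,x'}=\mathrm E\Big[1[H\text{ is balanced}]\cdot\frac{g\cdot1[H(x)=H(x')]-1}{g-1}\Big].$$

Each entry of $R$ is within $1/(2N)$ of the corresponding entry of the identity matrix. By the Neumann series, $R^{-1}$ exists and its rows have $\ell_1$ norm at most 2.

The aggregator averages $R^{-1}\phi$ over the reports. This is unbiased, and its error is at most $4\max_x\mathrm E\phi_x^2/n$. Discarding only decreases $\mathrm E\phi_x^2$, so Lemma 1 finishes the proof. □

The gain comes from the union bound, which runs over $\binom d\ell$ cliques instead of all $\binom Nm$ families of $m$ itemsets.

## V. Multilinear Forms on Sparse Vectors

A general channel assigns real weights to itemsets, so the lower bound needs a weighted Ramsey-type statement.

We identify a tensor $T:[D]^j\to\mathbb R$ with its $j$-linear form. Let $1\le t\le D$ be an integer, and put $b=D/t$. Call a vector *$t$-sparse* if it lies in $\{-1,0,1\}^D$ and has at most $t$ nonzero entries. Let $\|T\|_{[t]}$ be the maximum of $|T(s_1,\dots,s_j)|$ over $t$-sparse vectors. Their convex hull is $\{u:\|u\|_\infty\le1,\ \|u\|_1\le t\}$, so

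$$|T(u_1,\dots,u_j)|\le\|T\|_{[t]}\prod_k\max\{\|u_k\|_\infty,\ \|u_k\|_1/t\}. \tag{4}$$

A *box* is a product of $j$ subsets of $[D]$, called its sides.

**Theorem 3** (Structure)**.** *Let $\|T\|_{[t]}\le M$, let $r\ge2$ be even, and put $\Gamma_r=\min\{t^j,\ t\ln(eb)/r\}$. There is a box $B$ with sides of size at most $Ct$ such that*

$$\sum_{i\in B}T(i)^2\le CM^2\qquad\text{and}\qquad\frac1{D^j}\sum_{i\notin B}|T(i)|^r\le\frac{\Gamma_r}{t^j}\Big(\frac{CM}{\Gamma_r}\Big)^r.$$

*The constant $C$ depends only on $j$.*

In the application, the part inside $B$ plays the role of GRR, and the part outside plays the role of hashing. Taking $r=2$ gives

$$\operatorname{avg}T^2\lesssim\frac{M^2}{D^j}+\frac{M^2}{t^j\,\Gamma_2}. \tag{5}$$

### A. Random Probes

A *probe* is a finite sum of independent symmetric random vectors with values in $\{0,\pm e_1,\dots,\pm e_D\}$. Let $\xi_1,\dots,\xi_\nu$ be independent probes. For a tensor $S$ of order $\nu\ge1$ with values in a seminormed space, define

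$$S^*=\max\big\{\|S(u_1,\dots,u_\nu)\|:\ u_k\in\{\xi_k,e_1,\dots,e_D\}\big\}.$$

Note that $S^*$ is never smaller than the largest entry of $S$.

**Lemma 2** (From Tails to Moments)**.** *If $q\ge1$ and $\Pr[S^*>a]\le(e^{-q}/4)^\nu$, then $\mathrm E\|S(\xi_1,\dots,\xi_\nu)\|^q\le(5^\nu a)^q$.*

*Proof.* Let $\nu=1$. All entries of $S$ have norm at most $a$. Iterating Hoffmann-Jørgensen's inequality gives

$$\Pr\big[\|S(\xi_1)\|>(2^{i+1}-1)a\big]\le e^{-q2^i}/4\qquad(i\ge0).$$

So the $L_q$ norm is at most $2a+\sum_{i\ge0}2^{i+2}e^{-2^i}a\le5a$.

Let $\nu>1$. View $S$ as a tensor $\tilde S$ of order $\nu-1$ whose values are linear maps $\varphi$, with seminorm $(\mathrm E\|\varphi(\xi_\nu)\|^q)^{1/q}$. By Markov's inequality, $\Pr_{\xi_\nu}[S^*>a]\le e^{-q}/4$, except with probability $(e^{-q}/4)^{\nu-1}$ over the other probes. When this holds, the case $\nu=1$ applies to every $S(u_1,\dots,u_{\nu-1},\cdot)$ and gives $\tilde S^*\le5a$. Now apply induction to $\tilde S$. □

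**Lemma 3** (Moment Lower Bound)**.** *Let $Y_1,Y_2,\dots$ be a finite list of at least $\kappa$ bounded independent symmetric real variables, and let $r\ge2$ be even. Let $W$ be the sum of the numbers $w_i=\mathrm EY_i^r$ with the $\kappa-1$ largest omitted. Then*

$$W\le\kappa\,(e/\kappa)^r\,\big\|\textstyle\sum_iY_i\big\|_{\kappa r}^r.$$

*If all $w_i$ are equal, the same holds with $W=\sum_iw_i$.*

*Proof.* Every term in the expansion of $\mathrm E(\sum_iY_i)^{\kappa r}$ is nonnegative. Keep those in which $\kappa$ variables each have exponent $r$. Their coefficient is $(\kappa r)!/(r!)^\kappa\ge(\kappa/e)^{\kappa r}$. It multiplies the $\kappa$-th elementary symmetric polynomial of the $w_i$.

Choosing the $\kappa$ indices one at a time shows that this polynomial is at least $W^\kappa/\kappa!\ge(W/\kappa)^\kappa$. For $p$ equal terms, use $\binom p\kappa\ge(p/\kappa)^\kappa$ instead. □

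We define the *standard probe* $\xi$ as follows.

- If $b\ge t$, it is the sum of $t$ independent uniform elements of $\{\pm e_1,\dots,\pm e_D\}$.
- If $b<t$, its coordinates are independent. Each is a uniform sign with probability $1/b$, and is zero otherwise.

In both cases,

$$\Pr\big[\|\xi\|_\infty>2\ \text{ or }\ \|\xi\|_1>2t\big]\le1/b. \tag{6}$$

Indeed, in the first case some index is drawn three times with probability at most $t^3/D^2\le1/b$. In the second, Chebyshev's inequality gives the bound $1/t<1/b$.

**Lemma 4** (One Slice)**.** *Let $S$ be a real tensor of order $\nu\ge1$, and use standard probes. Let $r\ge2$ be even, and let $K=t^\alpha\kappa$ with integers $0\le\alpha<\nu$ and $1\le\kappa\le t$. Assume that $K=1$ or $Kr\le\ln b$. If $\Pr[S^*>a]\le(e^{-Kr}/4)^\nu$, then*

$$t^\nu\operatorname{avg}|S|^r\le K\,(C_\nu a/K)^r.$$

*Proof.* Put $Z=S(\xi_1,\dots,\xi_\nu)$ and $z=S(\xi_1,\dots,\xi_{\nu-1},\cdot)\in\mathbb R^D$. Lemma 2 gives $\|Z\|_{Kr}\le5^\nu a$. We also have $\mathrm E\|z\|_\infty^r\le(5^\nu a)^r$. This is immediate for $\nu=1$. For $\nu>1$, apply Lemma 2 to $S$ viewed as an $\ell_\infty$-valued tensor of order $\nu-1$.

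Given $z$, the $r$-th moments of the summands of $Z=\langle\xi_\nu,z\rangle$ add up to $t\operatorname{avg}|z|^r$. They are equal if $b\ge t$, and each is at most $\|z\|_\infty^r/b$ otherwise. Using $\mathrm E(\sum Y_i)^r\ge\sum\mathrm EY_i^r$ in each of the other arguments gives $\mathrm E\operatorname{avg}|z|^r\ge t^{\nu-1}\operatorname{avg}|S|^r$. So Lemma 3 and Jensen's inequality show that every real tensor satisfies

$$t^\nu\operatorname{avg}|S|^r\le\kappa\Big(\frac e\kappa\Big)^r\|Z\|_{\kappa r}^r+1[b<t]\,\frac{\kappa-1}b\,\mathrm E\|z\|_\infty^r. \tag{7}$$

If $\kappa>1$, then $\kappa^r\le e^{Kr}\le b$. Hence (7) proves the lemma when $\alpha=0$.

If $\alpha\ge1$, then $t\le K\le b$, so the probes are of the first kind. For even $r'$ and fixed $z'\in\mathbb R^D$, Lemma 3 with $t$ in place of $\kappa$ gives

$$\operatorname{avg}|z'|^{r'}\le(e/t)^{r'}\,\|\langle\xi,z'\rangle\|_{tr'}^{r'}.$$

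Use this and Jensen's inequality $\alpha$ times, each time replacing one probe by a uniformly random basis vector. We obtain

$$\|S(\xi_1,\dots,\xi_{\nu-\alpha},e_{X_1},\dots,e_{X_\alpha})\|_{\kappa r}\le(e/t)^\alpha\,\|Z\|_{Kr}.$$

Apply (7) to the tensor of order $\nu-\alpha$ obtained by fixing $X_1,\dots,X_\alpha$. Averaging over the $X_i$, again with Jensen's inequality, gives

$$t^{\nu-\alpha}\operatorname{avg}|S|^r\le\kappa\,(e^{\alpha+1}/K)^r\,\|Z\|_{Kr}^r.$$

Multiplying by $t^\alpha$ finishes the proof. □

### B. Few Slices Are Large

For $j\ge2$, let $T_i=T(\cdot,\dots,\cdot,e_i)$ be the $i$-th slice, and put $a=3^{j-1}M/t$.

**Lemma 5** (Counting Slices)**.** *With standard probes, $\sum_i\Pr[T_i^*>a]\le jt$.*

*Proof.* Fix probes with $\|\xi_k\|_\infty\le2$ and $\|\xi_k\|_1\le2t$. Take any set $I$ of $t$ indices. For each $i\in I$, choose arguments that attain $T_i^*$. Let $A_k$ be the set of basis vectors chosen in position $k$, so that $|A_k|\le t$. With independent uniform signs, put

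$$\zeta_k=\sigma_k\xi_k+\sum_{u\in A_k}\sigma_{k,u}\,u .$$

For $i\in I$, the value $T_i(\zeta_1,\dots,\zeta_{j-1})$ is a multilinear polynomial in the signs, and one of its coefficients is $\pm T_i^*$. Its expected absolute value is therefore at least $T_i^*$.

On the other hand, (4) gives $\sum_{i\in I}|T_i(\zeta_1,\dots,\zeta_{j-1})|\le3^{j-1}M=ta$ for all signs. So fewer than $t$ indices have $T_i^*>a$.

By (6), the remaining choices of probes add at most $D(j-1)/b=(j-1)t$ to the expected count. □

### C. Proof of Theorem 3

Let $B$ be any box with sides of size $O(t)$. Evaluate $T$ at independent random sign vectors supported on its sides. The mean square is $\sum_BT^2$, which is $O(M^2)$ by (4). So only the second inequality needs proof.

For $j=1$, let $B$ contain the $t$ entries of largest magnitude. All other entries are at most $M/t$ in magnitude, and $\Gamma_r\le t$, so the claim follows.

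Let $j\ge2$. Call $i$ *$q$-exceptional* if $\Pr[T_i^*>a]>(e^{-q}/4)^{j-1}$. By Lemma 5, at most $jt(4e^q)^{j-1}$ indices are $q$-exceptional. Let $B_j$ be the set of 2-exceptional indices, so that $|B_j|\le Ct$.

For $i\notin B_j$, all entries of $T_i$ are at most $a$ in magnitude. Lemma 4 with $K=1$ and exponent 2 gives $t^{j-1}\operatorname{avg}T_i^2\le Ca^2$. Hence

$$t^{j-1}\operatorname{avg}|T_i|^r\le Ca^r\qquad(i\notin B_j). \tag{8}$$

Put $K_0=\Gamma_r/t$. We claim that

$$\frac1D\sum_{i\notin B_j}t^{j-1}\operatorname{avg}|T_i|^r\le K_0\,(Ca/K_0)^r. \tag{9}$$

If $K_0\le8j$, this follows from (8). Otherwise, since $K_0\le t^{j-1}$, there is a $K$ of the form allowed in Lemma 4 with $K_0/(8j)\le K\le K_0/(4j)$. Then

$$Kr\le\frac{\ln(eb)}{4j}\le\frac{\ln b}{2j}.$$

So the fraction of indices that are $Kr$-exceptional is at most $Cb^{-1/2}\le CK^{-r}$. Use (8) for those outside $B_j$, and Lemma 4 for the indices that are not $Kr$-exceptional. This proves (9).

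Define $B_1,\dots,B_{j-1}$ in the same way for the other arguments, and let $B=B_1\times\dots\times B_j$. Every entry outside $B$ is counted in one of the $j$ versions of (9). Adding them and dividing by $t^{j-1}$ proves the theorem. □

## VI. Lower Bounds

### A. From an Oracle to a Tensor

Let $t=\lfloor\ell/j\rfloor$ and $D=\lfloor d/(2j)\rfloor$. Then $t^j\asymp m$, $D^j\asymp N$ and $\ln(eD/t)\asymp L$. This subsection remains valid if $t$ and $D$ are each reduced by at most half, keeping $t\le D$.

Label $2jD$ distinct items by triples $(k,i,\sigma)\in[j]\times[D]\times\{\pm1\}$. For $i\in[D]^j$ and $\sigma\in\{\pm1\}^j$, let $x(i,\sigma)$ be the itemset $\{(k,i_k,\sigma_k):k\in[j]\}$. Write $\chi(\sigma)=\prod_k\sigma_k$.

Fix one user's channel. Let $\mu=\operatorname{avg}_xQ_x$, which is the law of her report on a uniform transaction. Let $h_x=dQ_x/d\mu$. The report on transaction $v$ then has density $F_v=\frac1m\sum_{x\subseteq v}h_x$. For each report $y$, define

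$$T_y(i)=\sum_\sigma\chi(\sigma)\,h_{x(i,\sigma)}(y),\qquad P_y(i)=\sum_\sigma h_{x(i,\sigma)}(y).$$

Since $\operatorname{avg}_xh_x=1$, for almost every $y$ we have

$$|T_y|\le P_y,\qquad\operatorname{avg}P_y\le N/D^j\lesssim1. \tag{10}$$

Let $s_1,\dots,s_j$ be $t$-sparse. Let $v(\sigma)$ consist of the items $(k,i,\sigma_ks_k(i))$ with $s_k(i)\ne0$, together with filler items that bring its size to $\ell$. The fillers are the same for all $\sigma$, and avoid the items $(k,i,\pm1)$ with $s_k(i)\neq0$. This is possible because $d\ge2\ell$. Then

$$T_y(s_1,\dots,s_j)=m\sum_\sigma\chi(\sigma)\big(F_{v(\sigma)}(y)-1\big). \tag{11}$$

To see this, note that $\sum_\sigma\chi(\sigma)=0$. If an itemset has no non-filler item with first label $k$, its contribution cancels in the sum over $\sigma_k$. Every other itemset that occurs is some $x(i,\tau)$. It lies in exactly one $v(\sigma)$, and its sign there is $\chi(\tau)\prod_ks_k(i_k)$.

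Define

$$J=\mathrm E_{y\sim\mu}\operatorname{avg}_i\min\Big\{\frac{T_y(i)^2}{m^2},\ \frac{|T_y(i)|}m\Big\}.$$

By (10), every channel has $J\lesssim1/m$.

**Lemma 6** (Reduction)**.** *If every user's channel has $J\le J_0$, then the error is $\gtrsim\min\{1,1/(nJ_0)\}$.*

*Proof.* Fix $i\in[D]^j$ and take $s_k=e_{i_k}$. Let $\pi_\pm$ be uniform on the transactions $v(\sigma)$ with $\chi(\sigma)=\pm1$. Let $\pi_0$ be uniform on all transactions. For $\theta\in[0,1]$, put

$$\pi^\theta=\tfrac12\pi_0+\tfrac{1+\theta}4\pi_++\tfrac{1-\theta}4\pi_- .$$

The frequency of $x(i,(1,\dots,1))$ differs by $2^{-j-1}\theta$ between $\pi^\theta$ and $\pi^0$.

Let $G_\pm$ be the report densities under $\pi_\pm$. By (11), $G_+-G_-=2^{1-j}T_y(i)/m$. The $\chi^2$ divergence between one user's reports under $\pi^\theta$ and $\pi^0$ is therefore

$$\frac{\theta^2}4\,\mathrm E_\mu\frac{(G_+-G_-)^2}{2+G_++G_-}\le\theta^2\,\mathrm E_\mu\min\Big\{\frac{T_y(i)^2}{m^2},\ \frac{|T_y(i)|}m\Big\}.$$

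Reports are independent given the public randomness, so their KL divergences add. For some $i$, the total is at most $\theta^2nJ_0$. Take $\theta^2=\min\{1,1/(2nJ_0)\}$ and apply the two-point method. □

### B. Completing the Proof of Theorem 1

Let $\Lambda=\min\{m,\ell L/(1+\epsilon)\}$. By Lemma 6 and the bound $J\lesssim1/m$, it suffices to show that

$$J\lesssim\frac{\eta^2e^{-\epsilon}}{\min\{N,m\Lambda\}}. \tag{12}$$

Since $\mu$ is a mixture of report laws, $\epsilon$-LDP gives $e^{-\epsilon}\le F_v\le e^\epsilon$ almost everywhere.

**Case $\epsilon\le1$.** By (11), $\|T_y\|_{[t]}\le2^jm\eta$. Also $\Gamma_2\asymp\Lambda$. So (5) gives

$$\operatorname{avg}T_y^2/m^2\lesssim\eta^2/N+\eta^2/(m\Lambda),$$

which implies (12).

**Case $\epsilon>1$.** Here we use $P_y$. For a box with sides of size at most $t$ and a fixed $\sigma$, all the itemsets $x(i,\sigma)$ lie in one transaction. Hence $\|P_y\|_{[t]}\le M:=2^jme^\epsilon$.

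Apply Theorem 3 to $P_y$ with $r=2\lceil\epsilon/2\rceil$, so that $\Gamma_r\asymp\Lambda$. Inside the box, (4) gives $\sum_BP_y\lesssim M$. Outside it, use $u^2\le\theta u+\theta^{2-r}u^r$ with $\theta=eCM/\Gamma_r$, where $C$ is the constant of Theorem 3. By (10) and $r\ge\epsilon$,

$$\frac1{D^j}\sum_{i\notin B}P_y(i)^2\le\theta\Big(\operatorname{avg}P_y+e^{1-r}\frac{CM}{t^j}\Big)\lesssim\frac{me^\epsilon}\Lambda .$$

In the definition of $J$, use the linear term inside $B$ and the quadratic term outside. This gives $J\lesssim e^\epsilon/N+e^\epsilon/(m\Lambda)$, which is (12). □

### C. Discrepancy over Sets of Bounded Size

Let $G$ be a $j$-uniform hypergraph on $d$ vertices, and let $e(S)$ count its edges inside $S$. Define

$$\operatorname{disc}_{p,\ell}(G)=\max_{|S|\le\ell}\Big|e(S)-p\binom{|S|}j\Big|.$$

For $p\le1/2$, large $d$ and $\ell\ge C\ln d$, Kang, Patel and Regts [5, Thm. 4] proved a lower bound of order $p\,\ell^{(j+1)/2}\sqrt{\ln(d/\ell)}$. They noted that random hypergraphs leave room for $\sqrt p$ in place of $p$. Theorem 3 closes this gap.

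**Theorem 4** (Discrepancy)**.** *For all $2\le j\le\ell\le d$ and $0<p\le1/2$,*

$$\min_G\operatorname{disc}_{p,\ell}(G)\asymp\min\Big\{p\,\ell^j,\ \sqrt{p\,\ell^{j+1}\ln(ed/\ell)}\Big\}.$$

*Proof.* The empty hypergraph attains the first term. If the second term is smaller, then $\ell L\le p\ell^j$. A random hypergraph of density $p$ then attains it, by Bernstein's inequality and a union bound over at most $e^{\ell L}$ sets.

For the lower bound, any single $j$-set has discrepancy at least $p$. So we may assume that $\ell$ is large. Take $j$ disjoint vertex classes of size $D=\lfloor d/j\rfloor$, and let $t=\lfloor c\ell\rfloor$ for a small constant $c$. On transversals of the classes, put $T(i)=1[i\in G]-p$.

By inclusion-exclusion over the classes, the sum of $T$ on a box with sides of size at most $t$ has magnitude at most $2^j\operatorname{disc}_{p,\ell}(G)$. Splitting sparse vectors by sign gives $M:=\|T\|_{[t]}\le4^j\operatorname{disc}_{p,\ell}(G)$.

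If $M\ge pt^j/4$, we are done. Otherwise $|\operatorname{avg}T|\le p/4$ by (4). The identity $T^2=(1-2p)T+p(1-p)$ then gives $\operatorname{avg}T^2\ge p/4$. For the box $B$ of Theorem 3 with $r=2$, the same identity and (4) give

$$\sum_BT^2\le2p(Ct)^j\le pD^j/8$$

when $c$ is small. So $p/8\le D^{-j}\sum_{i\notin B}T(i)^2\lesssim M^2/(t^j\Gamma_2)$. Thus $M^2\gtrsim p\,\ell^j\min\{\ell^j,\ell L\}$, which implies the claim. □

## VII. Related Work

Qin et al. [2] used padding and sampling for heavy hitters. Wang, Li and Jha [1] formalized it and studied its amplification, following the centralized analysis in [19]. Their Theorems 2 and 5 concern OLH with arbitrary sets as inputs. We know of no published lower bound for arbitrary channels applied to a sampled itemset that captures the cost of sampling, and of no earlier use of clique structure for amplification.

PrivSet [11], Wheel [12] and the mechanism of Zhou et al. [6] process the whole set before randomizing, so they fall outside Definition 2. For $\epsilon\le1$, the factorization mechanism [7] has error $O(m/(n\epsilon^2))$ on our problem. Theorem 1 shows that, for large $n$, sampling first loses a factor of order $\min\{N/m,\ m,\ \ell L\}$ against that bound. Zhou et al. also use concentration of hashed sums to obtain $(\epsilon,\delta)$-LDP, and the upper bound in our appendix adapts this idea to a single sample.

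The union bound in Theorem 2 is Erdős's random coloring argument [4]. Choosing all but one side of a box at random and then selecting the best slices is the method of Erdős and Spencer [13], extended to bounded sizes in [5]. Weighted results without a size bound go back to Littlewood [14]; see also [15], [16]. Theorem 3 handles arbitrary weights and a size bound together. Lemma 2 follows the iterated Hoffmann-Jørgensen arguments used for U-statistics [17], and Lemma 3 is an elementary relative of Latała's moment estimates [18].

## VIII. Conclusions

We determined, for fixed itemset size and up to constants, the error of one-round oracles that sample a single itemset. Under pure LDP, the choice between GRR and OLH made in [1] is optimal for single items. For itemsets, Balanced Local Hashing is a third option, and the three together are optimal. Our balance test enumerates all transactions. An efficient $\epsilon$-LDP construction with the same error remains open, as does the dependence of the lower bound on $j$.

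## Appendix

### A. Optimal Amplification under $(\epsilon,\delta)$-LDP

Theorem 5 of [1] lets OLH use a budget $\epsilon'$ with $e^{\epsilon'}-1=(\ell/\ell')\eta$, where $\ell'$ bounds the largest hash bucket. Since $\ell'\ge\ell/g$ and $g\le e^{\epsilon'}+2$, this gives only $\epsilon'=O(\epsilon)$ when $\epsilon\le1/2$. The possible gain is much larger.

**Theorem 5** (Optimal Error under $(\epsilon,\delta)$-LDP)**.** *Let $j\le\ell\le d/2$, $0<\epsilon\le1$ and $0<\delta\le\epsilon^4/2$. Then $\mathrm{Err}(\epsilon,\delta)\asymp\min\{1,V_\delta/n\}$, where*

$$V_\delta=\epsilon^{-2}\min\{N,\ \ m^2,\ \ m\,\ell L,\ \ m\ln(1/\delta)\}.$$

*Proof of the upper bound.* Theorem 1 gives the first three terms. For the fourth, let $A=\ln(12/\delta^2)$. If $A>m(1+\epsilon)/30$, then OLH suffices. Otherwise use local hashing with the parameters of Lemma 1, and discard nothing.

Relative to a uniform pair $(H,y)$, the report on $v$ has density $1+\beta U_{v,y}$. Its second moment is at most $1+g/m\le3$. The densities for $v$ and $v'$ both lie in $[w,e^\epsilon w]$ outside a set of uniform measure $4e^{-A}$. By Cauchy–Schwarz, the report on $v$ falls in that set with probability at most $\sqrt{12e^{-A}}=\delta$. So the oracle is $(\epsilon,\delta)$-LDP, and Lemma 1 bounds its error. □

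*Proof of the lower bound.* Put $u=\ln(1/\delta)/(32j)$. If $u<16$, then $\epsilon\gtrsim1$ and $V_\delta\lesssim m$, so the bound $J\lesssim1/m$ suffices. Assume $u\ge16$.

**Step 1: Shrink the domain.** Let $L_0=\sqrt u$ if $j=1$, and $L_0=\max\{u/\ell,\sqrt u\}$ otherwise. If $L>L_0$, restrict the oracle to $\lfloor\ell e^{L_0-1}\rfloor$ items. The smaller domain has $N/m\gtrsim e^{\sqrt u}\gtrsim u$ and $\ell L\gtrsim\min\{m,u\}$, so $V_\delta$ changes by at most a constant factor. We may therefore assume $L\le L_0$. Put $\Lambda=\min\{m,\ell L,u\}$.

**Step 2: One test.** Use the notation of Section VI-A. The privacy inequality holds in both directions between $\mu$ and the report law of any $v$. Applied to the events $\{F_v>1+2\eta\}$ and $\{F_v<1-2\eta\}$, it shows that each has $\mu$-measure at most $\delta/\eta$. Let $M=2^{j+1}m\eta$. By (11), any fixed $t$-sparse vectors satisfy

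$$\mu\{y:|T_y(s_1,\dots,s_j)|>M\}\lesssim\delta/\eta. \tag{13}$$

**Step 3: Bundle the indices.** Let $t'=\min\{t,\lfloor u/2\rfloor\}$ if $j=1$, and $t'=\min\{t,\lfloor u/L\rfloor\}$ otherwise. Put $w=\lfloor t/t'\rfloor$ and $D'=\lfloor D/w\rfloor$. Replace $t$ by $wt'$ and $D$ by $wD'$. Then $L\lesssim\ln(eD'/t')\le2L$.

Split $[D]$ into $D'$ bundles of size $w$. Given $\gamma_1,\dots,\gamma_j\in\{\pm1\}^D$, define $T'_y$ on $[D']^j$ by summing $T_y(i)\prod_k\gamma_k(i_k)$ over each product of bundles. A value of $T'_y$ at $t'$-sparse vectors is a value of $T_y$ at $t$-sparse vectors, so (13) applies to it.

We claim that for each fixed $\gamma$, outside a set of $y$ of measure $O(\delta^{7/8}/\eta)$,

$$\operatorname{avg}(T'_y)^2\lesssim\frac{M^2}{(D')^j}+\frac{M^2}{(t')^j\Lambda}. \tag{14}$$

*Case $j\ge2$.* There are at most $(2eD'/t')^{jt'}\le e^{4ju}=\delta^{-1/8}$ tuples of $t'$-sparse vectors. So $\|T'_y\|_{[t']}\le M$ outside a set of the stated measure. Step 1 gives $t'\ge\min\{t,\lfloor\sqrt u\rfloor\}$. Hence $(t')^j\gtrsim\min\{m,u\}$ and $t'L\gtrsim\min\{\ell L,u\}$. Now (5) gives (14).

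*Case $j=1$.* Write $z=T'_y$, $q=2t'\le u$ and $t''=\lceil\sqrt{t'}\rceil\le\sqrt u$. There are at most $(2eD')^{t''}\le e^{3u}$ vectors that are $t''$-sparse.

Let $\xi$ be a probe with independent coordinates, each nonzero with probability $\rho=e^{-6}t'/D'$. It fails to be $t'$-sparse with probability at most $\binom{D'}{t'}\rho^{t'}\le e^{-5t'}\le e^{-q}/8$. By (13), a union bound and Markov's inequality, outside a set of $y$ of measure $O(e^{3u}\delta/\eta)$ we have

$$\|z\|_{[t'']}\le M\qquad\text{and}\qquad\Pr_\xi\big[|\langle\xi,z\rangle|>M\big]\le e^{-q}/4 .$$

By the first inequality, the squares of the $t'$ largest entries of $z$ add up to at most $M^2+t'(M/t'')^2\le2M^2$. Lemma 2 gives $\|\langle\xi,z\rangle\|_q\le5M$. By Lemma 3 with $r=2$ and $\kappa=t'$, the squares of the other entries add up to at most $(5eM)^2/(\rho t')$. Since $t'\gtrsim\Lambda$, this gives (14).

**Step 4: Remove the bundles.** Let $\gamma$ be uniform and put $Z=\operatorname{avg}(T'_y)^2$. Then $\mathrm E_\gamma Z=w^j\operatorname{avg}T_y^2$.

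Bonami's lemma [10, Ch. 9] states that $\mathrm EY^4\le9^j(\mathrm EY^2)^2$ for a polynomial $Y$ of degree $j$ in uniform signs. With Minkowski's inequality, it gives $\mathrm EZ^2\le9^j(\mathrm EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathrm EZ/2$ with probability at least $9^{-j}/4$.

By Markov's inequality, outside a set of $y$ of measure $O(\delta^{7/8}/\eta)$, the bound (14) fails for less than a $9^{-j}/4$ fraction of the $\gamma$. For each remaining $y$, some $\gamma$ satisfies both (14) and $Z\ge\mathrm EZ/2$. Hence

$$\operatorname{avg}T_y^2\lesssim M^2/N+M^2/(m\Lambda).$$

On the exceptional set we use (10). Since $\eta\asymp\epsilon$,

$$J\lesssim\frac{\epsilon^2}{\min\{N,m\Lambda\}}+\frac{\delta^{7/8}}{m\epsilon}.$$

Finally, $\delta^{3/4}\le\epsilon^3$ and $\delta^{1/8}\lesssim1/\ln(1/\delta)$, so $J\lesssim1/V_\delta$. Lemma 6 completes the proof. □
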